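# On Discrete Age of Information After a Chain of Bufferless Cut-Through Nodes With General Packet Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A G/G/1/1 server fed by a renewal stream selects another renewal stream, namely the packets that find it idle. This paper asks what happens to age of information (AoI) when $n$ nodes repeat this selection in series. Each node immediately forwards a packet that finds it idle and is then busy for a service time. Other packets are lost. The interarrival time $Y$ is arbitrary with finite mean.

For geometric service we obtain the probability generating function (PGF) of the AoI for every $n$. It depends on the nodes only through the law of the maximum $M$ of their service times, and a source that sends in every slot has average AoI exactly $\mathbb E[M]$.

We then take a common unbounded service time $S$ with finite mean, with $\Pr\{S\le Y\}>0$ if some node is preemptive. The rescaled AoI converges to the Dickman distribution if and only if the tail of $S$ is rapidly varying. In that case every fixed source with $\mathbb E[Y^2]<\infty$ has average AoI asymptotic to the upper $1/n$ quantile of $S$. In a non-preemptive chain, the best renewal source tuned to $n$ asymptotically achieves half of this value.

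## I. Introduction

Status updates often travel over relays that cannot store them. A relay with a unit battery and no data buffer, for instance, forwards a packet if it is charged, and must then recharge before it can forward another. Such a relay adds no queueing delay. It harms freshness, as measured by age of information (AoI) [2], by removing packets from the stream.

The starting point of this paper is the work of Zhang et al. [1]. They found the PGF of discrete AoI for the preemptive G/G/1/1 queue and the non-preemptive G/Geo/1/1 queue. Each of their formulas factors into the PGF of a delay and the PGF of the age of a new renewal process, formed by the packets that find the server idle (Remark 1). Since their interarrival law is arbitrary, this new process is again an admissible input. We therefore ask: *what is the AoI after the selection has been applied $n$ times?*

For geometric service we answer exactly, for all $n$ and all service rates (Theorem 1). In particular, the order of the nodes is irrelevant, and this property characterizes geometric service (Proposition 1). For identically distributed unbounded service times, we give a necessary and sufficient condition for the AoI to have the Dickman law of number theory as its scaling limit (Theorem 2). The limit depends neither on the source nor on which nodes are preemptive.

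Single G/G/1/1 queues were also analyzed in [3], [4]. Work on tandems has mainly treated store-and-forward nodes, a different model in which each packet waits out each service time. There, Yates [5] showed that $n$ preemptive exponential servers add the *sum* of their mean service times to the average AoI. Two non-preemptive servers were treated in [6], and mean peak AoI for $n$ servers was computed recursively in [7]. Energy harvesting two-hop links with infinite batteries were optimized in [8].

Our nodes are counters with dead time, and the one-node identity in Lemma 1 is of a classical kind [9]. For counters in series, the formulas are complicated already for two constant dead times and Poisson input [10]. The closest work to Theorem 2 is that of Faggionato, Martinelli, Roberto and Toninelli [11]. They obtained the same limiting gap law for hierarchical coalescence, and the linearization by a logarithm that we use in Theorem 1 also appears there. In their model, only gaps in a prescribed range are active during an epoch, and a merged gap becomes inactive. Neither property holds here, and for general service the logarithm does not linearize the recursion. Dickman limits for sums of independent variables with explicit laws are well known [12], [13]. Our summands have no explicit law, so we control them through the monotonicity of the AoI distribution. To our knowledge, Theorems 1 and 2 are new.

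Section II describes the model. Section III treats geometric service and Section IV treats general service. Section V derives average AoI in several special cases, and Section VI concludes.

## II. System Model and Problem Formulation

Time is slotted. The source generates a packet in slot 0, and further packets at i.i.d. intervals distributed as $Y\ge1$, with $\mathbb E[Y]<\infty$. Packets visit nodes $1,\dots,n$ in order, and all nodes are initially idle. Node $j$ has i.i.d. integer service times distributed as $S_j\ge 1$. The source and the service times of the different nodes are mutually independent.

A packet that finds a node idle is forwarded within the same slot and starts a service. A packet arriving $k$ slots after the current service started finds the node idle if and only if that service time is at most $k$. A packet that finds the node busy is not forwarded. It has no effect on a *non-preemptive* node, whereas at a *preemptive* node it replaces the current service by a fresh one.

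Thus each node is busy exactly when the corresponding G/G/1/1 queue of [1] would be. A fixed latency per hop would only add a constant to the AoI. We assume throughout that

$$\mathbb E[S_j]<\infty\ \text{ for all } j,\qquad \Pr\{S_j\le Y\}>0\ \text{ for preemptive } j. \tag{1}$$

Write $Z(z)=\mathbb E[z^Z]$ for the PGF of a variable $Z$. Lemma 1 shows that the packets leaving node $j$ form a renewal process. Denote its gap by $X_j$ and its mean by $\mu_j$, with $X_0=Y$. Define $R_j$ by

$$\Pr\{R_j=k\}=\frac{\Pr\{X_j>k\}}{\mu_j}\quad(k\ge0),\qquad R_j(z)=\frac{1-X_j(z)}{\mu_j(1-z)}. \tag{2}$$

As in [1], a packet delivered in the slot of its generation has age 1. Between deliveries the AoI takes the values $1,\dots,X_n$. By the renewal-reward theorem, its long-run distribution is that of $\Delta_n=1+R_n$. The average peak AoI is $\mu_n$, and the average AoI is

$$\overline\Delta_n=\frac{\mathbb E[X_n(X_n+1)]}{2\mu_n}\ge\frac{\mu_n}{2}. \tag{3}$$

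## III. Discrete Age of Information of a Chain of G/Geo/1/1 Nodes: Exact Distribution

We first describe one node with arbitrary service. For $k\ge1$, let

$$g_j(k)=\begin{cases}\Pr\{\text{a packet reaches node } j \text{ in slot } k\},& j\text{ non-preemptive},\\ \Pr\{X_{j-1}=k\},& j\text{ preemptive},\end{cases}$$

and put $w_j(k)=g_j(k)\Pr\{S_j>k\}$. In these two cases, respectively, define

$$V_j(z)=1+\sum_{k\ge1}w_j(k)z^k,\qquad V_j(z)=\frac1{1-\sum_{k\ge1}w_j(k)z^k}. \tag{4}$$

**Lemma 1.** *The output of node $j$ is a renewal process, $X_j$ is stochastically at least $X_{j-1}$, and*

$$1-X_j(z)=\big(1-X_{j-1}(z)\big)V_j(z),\qquad \mu_j=\mu_{j-1}V_j(1)<\infty. \tag{5}$$

*Consequently, with independent summands and $W_j(z)=V_j(z)/V_j(1)$,*

$$R_n\overset{d}{=}R_0+W_1+\dots+W_n. \tag{6}$$

*Proof.* We argue by induction on $j$. Let $0=T_0<T_1<\cdots$ be the arrival slots at node $j$, and let $\sigma\ge1$ be the index of the next packet that finds the node idle. The event $\{\sigma>i\}$ is independent of the gaps after $T_i$, and a fresh service starts at $T_\sigma$. Hence the output is a renewal process with gap $X_j=T_\sigma\ge T_1$. For $0\le z<1$,

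$$1-z^{T_\sigma}=\sum_{i\ge0}\mathbf 1\{\sigma>i\}\,z^{T_i}\big(1-z^{T_{i+1}-T_i}\big).$$

Taking expectations gives the first identity of (5), with $\sum_i\mathbb E[z^{T_i};\sigma>i]$ in place of $V_j(z)$.

At a non-preemptive node, $\sigma>i$ means that the first service time exceeds $T_i$. At a preemptive node, it means that each of the first $i$ gaps is shorter than the service started at its left end. So the sum equals (4) in both cases. Moreover, respectively,

$$V_j(1)\le \mathbb E[S_j],\qquad V_j(1)=\frac1{\Pr\{S_j\le X_{j-1}\}}\le\frac1{\Pr\{S_j\le Y\}}. \tag{7}$$

Thus $\mathbb E[\sigma]=V_j(1)<\infty$. Dividing by $1-z$ and letting $z\uparrow1$ gives $\mu_j$, and (2) gives (6). ∎

**Remark 1.** The PGF in [1, Theorem 2] is $R_1(z)S_1(z)$. After collecting terms, the PGF in [1, Theorem 1] is $R_1(z)$ times the PGF of $S_1$ conditioned on $S_1\le Y$. The question posed here is therefore that of iterating the factor $R_1$ which appears in both formulas.

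Define numbers $a_k$ by

$$-\log\big(1-Y(z)\big)=\sum_{k\ge1}\frac{a_k}{k}z^k,\qquad\text{equivalently}\qquad \sum_{k\ge1}a_kz^k=\frac{zY'(z)}{1-Y(z)}. \tag{8}$$

The coefficients of $1/(1-Y(z))$ are probabilities, so $0\le a_k\le\mathbb E[Y]$.

**Theorem 1.** *Let $\Pr\{S_j>k\}=q_j^k$ with $0\le q_j<1$, and let each node be preemptive or not. Let $M=\max(S_1,\dots,S_n)$, with the $S_j$ independent. Then*

$$\mathbb E[z^{\Delta_n}]=\frac{z\,(1-Y(z))}{\mathbb E[Y](1-z)}\exp\Big(\sum_{k\ge1}\frac{a_k}{k}\Pr\{M>k\}(z^k-1)\Big). \tag{9}$$

*Equivalently, with $q_I=\prod_{j\in I}q_j$ and $I$ ranging over the nonempty subsets of $\{1,\dots,n\}$,*

$$\mathbb E[z^{\Delta_n}]=\frac{z\,(1-Y(z))}{\mathbb E[Y](1-z)}\prod_{I}\left(\frac{1-Y(q_Iz)}{1-Y(q_I)}\right)^{(-1)^{|I|}}. \tag{10}$$

*In particular, the law of $\Delta_n$ depends neither on the order of the nodes nor on which of them are preemptive, and*

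$$\overline\Delta_n=\frac{\mathbb E[Y(Y+1)]}{2\mathbb E[Y]}+\sum_{k\ge1}a_k\Pr\{M>k\}. \tag{11}$$

*Proof.* For geometric service, both expressions in (4) equal $1/(1-X_{j-1}(q_jz))$. By (5),

$$-\log\big(1-X_j(z)\big)=-\log\big(1-X_{j-1}(z)\big)+\log\big(1-X_{j-1}(q_jz)\big).$$

So node $j$ multiplies the $k$th coefficient of this logarithm by $1-q_j^k$. Since $\prod_j(1-q_j^k)=\Pr\{M\le k\}$, we obtain

$$1-X_n(z)=\big(1-Y(z)\big)\exp\Big(\sum_{k\ge1}\frac{a_k}{k}\Pr\{M>k\}z^k\Big).$$

The series converges beyond $z=1$. Dividing by $1-z$ and normalizing at $z=1$ gives (9). Substituting $\Pr\{M>k\}=-\sum_I(-1)^{|I|}q_I^k$ gives (10), and differentiating (9) at $z=1$ gives (11). ∎

The invariance under reordering is special to geometric service.

**Proposition 1.** *Consider two nodes, one geometric with $0<q<1$ and the other, preemptive or not, with service time $S$ of finite mean. If exchanging them preserves the AoI distribution for every source satisfying (1), then $\Pr\{S>k\}=\Pr\{S>1\}^k$ for all $k$.*

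*Proof.* For an input gap $X$, write $-\log(1-X(z))=\sum_i\ell_iz^i$. The geometric node multiplies $\ell_i$ by $1-q^i$. The other node subtracts from $\ell_k$ the coefficient of $z^k$ in $\log V(z)$, which is a polynomial $P_k(\ell_1,\dots,\ell_k)$. By (2), the AoI distribution determines the output gap law. The hypothesis therefore gives

$$(1-q^k)P_k(\ell_1,\dots,\ell_k)=P_k\big((1-q)\ell_1,\dots,(1-q^k)\ell_k\big).$$

The first $k$ probabilities of $Y$ and $(\ell_1,\dots,\ell_k)$ are related by a triangular polynomial bijection. So this equality holds on an open set, and hence identically.

Substitute $\ell=(t,0,\dots,0)$, which formally means $1-X(z)=e^{-tz}$. Then $P_k=c_kt^k$, where by (4)

$$\sum_{k\ge1}c_kx^k=\pm\log\sum_{k\ge0}\Pr\{S>k\}\frac{(\pm x)^k}{k!}.$$

The upper signs apply in the non-preemptive case and the lower signs in the preemptive case. Since $1-q^k>(1-q)^k$ for $k\ge2$, the identity forces $c_k=0$ for $k\ge2$. The sum under the logarithm is thus an exponential, which is the claim. ∎

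## IV. Discrete Age of Information of a Chain of G/G/1/1 Nodes: Limit Distribution

We now take an infinite sequence of nodes with a common service time $S$, and observe the AoI after the first $n$. Each node may be preemptive or not. Put

$$f(x)=\Pr\{S>x\},\qquad L=L_n=\min\{k\ge1:f(k)\le1/n\}.$$

By (7), $V_j(1)\le K$ for a constant $K$. The letter $C$ denotes constants that may depend on $Y$, $S$ and fixed parameters, but not on $j$, $n$, $m$ or $b$. We regard $g_j$ as a measure on the positive integers.

Let $\alpha_j=\sum_kw_j(k)$. By (4), $W_j$ is a sum of $N_j$ i.i.d. *pieces* with law $w_j/\alpha_j$. At a non-preemptive node, $N_j\in\{0,1\}$. At a preemptive node, $\Pr\{N_j=i\}=(1-\alpha_j)\alpha_j^i$ with $\alpha_j\le1-1/K$. In both cases $\Pr\{N_j=1\}=\alpha_j/V_j(1)$ and $\Pr\{N_j\ge1\}\le\alpha_j$.

**Lemma 2.** *The following hold for all integers $r,k\ge1$ and all $m>0$.*

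*(a) We have $w_j(k)/K\le\Pr\{W_j=k,\,N_j=1\}\le w_j(k)$. Also, with $m=\infty$ allowed,*

$$\mathbb E[W_j^r;\,N_j\ge2,\,W_j\le m]\le C\alpha_j\sum_{k\le m}k^rw_j(k).$$

*(b) We have*

$$\sum_{j\ge1}\mathbb E[W_j;\,W_j\le m]\le4m,\qquad \sum_{j\ge1}\sum_{k\le m}k\,w_j(k)\le4Km. \tag{12}$$

*(c) We have $\alpha_j\to0$, and the family $(W_j)$ is tight.*

*Proof.* (a) The probability equals $w_j(k)/V_j(1)$. For the second bound, $W_j^r$ is at most $N_j^{r-1}$ times the sum of the $r$th powers of the pieces, and $\mathbb E[N_j^r;N_j\ge2]\le C\alpha_j^2$.

(b) We may take $m$ to be an integer. Realize $R_n$ as the sum in (6). The variable $R_n-W_j$ is independent of $W_j$ and is at most $R_n$. Hence

$$2m\Pr\{R_n\le2m\}\ge\mathbb E[R_n;R_n\le2m]\ge\Pr\{R_n\le m\}\sum_{j\le n}\mathbb E[W_j;W_j\le m].$$

By (2), the probability mass function of $R_n$ is nonincreasing, so $0<\Pr\{R_n\le2m\}\le2\Pr\{R_n\le m\}$. Letting $n\to\infty$ proves the first bound. The second follows from (a).

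(c) By (12), $w_j(k)\to0$ for each $k$. Also $w_j(k)\le f(k)$, which is summable, so $\alpha_j\to0$. Finally, for each $i\ge1$,

$$\Pr\{W_j>m\}\le(1-1/K)^{i+1}+i\sum_{k>m/i}f(k).$$

Taking first $i$ and then $m$ large proves tightness. ∎

If $S$ is bounded, (12) gives $\sum_j\Pr\{W_j\neq0\}\le\sum_j\alpha_j<\infty$, so $\Delta_n$ converges in law without rescaling. From now on $S$ is unbounded. Then $L_n\to\infty$ and, for large $n$,

$$f(L)\le1/n<f(L-1). \tag{13}$$

**Lemma 3.** *Suppose that for some $\theta>0$,*

$$f(tx)\le Ct^{-\theta}f(x)\qquad\text{for all }t,x\ge1. \tag{14}$$

*Then, for $m\ge1$, $c\ge1$, integer $r\ge1$ and large $n$,*

$$\Pr\{X_n\le m\}\le\frac{C}{nf(m)}, \tag{15}$$

$$\sum_{j\le n}\sum_{k>cL}k^rw_j(k)\le CL^r\sum_{i\ge0}(c+i+1)^r\,\frac{f((c+i)L)}{f(L)}. \tag{16}$$

*Proof.* By (12), $\sum_jg_j(m/2,m]\le8K/f(m)$. Apply this to every $m2^{-i}\ge1$ and sum, using (14), to get

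$$\sum_{j\ge1}g_j[1,m]\le C/f(m). \tag{17}$$

For $j\le n$ we have $g_j[1,m]\ge\Pr\{X_{j-1}\le m\}\ge\Pr\{X_n\le m\}$. This gives (15).

If $I$ consists of $L$ consecutive positive integers, then $g_j(I)\le1+g_j[1,L-1]$. This is trivial for a preemptive node. For a non-preemptive node, restart the input at its first renewal in $I$. By (17) and (13),

$$\sum_{j\le n}g_j(I)\le n+C/f(L-1)\le Cn\le C/f(L).$$

Summing over the intervals $((c+i)L,(c+i+1)L]$ gives (16). ∎

We recall some standard facts [12]. The Dickman function $\rho$ is continuous, equals 1 on $[0,1]$, and satisfies $x\rho'(x)=-\rho(x-1)$ for $x>1$. It is positive, and strictly decreasing on $[1,\infty)$. The Dickman variable $D$ has density $e^{-\gamma}\rho$, where $\gamma$ is Euler's constant. Its mean is 1, its variance is $1/2$, and

$$\mathbb E[e^{-sD}]=\exp\Big(-\int_0^1\frac{1-e^{-sx}}x\,dx\Big)=\frac{e^{-\gamma}}s\exp\Big(-\int_1^\infty\frac{e^{-sx}}x\,dx\Big). \tag{18}$$

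**Theorem 2.** *Let all nodes have the same unbounded service time $S$, let (1) hold, and let each node be preemptive or not. The following are equivalent.*

1. *The tail of $S$ is rapidly varying: $f(cx)/f(x)\to0$ as $x\to\infty$, for every $c>1$.*
2. *$\Delta_n/L_n\Rightarrow D$.*
3. *$\Delta_n/b_n\Rightarrow D$ for some positive sequence $(b_n)$.*

*When they hold,*

$$\mu_n\sim e^{\gamma}L_n,\qquad \Pr\{X_n>xL_n\}\to\rho(x)\quad(x>0). \tag{19}$$

*If in addition $\mathbb E[Y^{r+1}]<\infty$ for an integer $r\ge1$, then $\mathbb E[\Delta_n^r]\sim L_n^r\,\mathbb E[D^r]$. In particular, $\overline\Delta_n\sim L_n$ whenever $\mathbb E[Y^2]<\infty$.*

Condition 1 holds for geometric, Poisson, Weibull and lognormal tails, and fails for Pareto tails.

*Proof.* Condition 2 trivially implies condition 3. Steps 1–3 assume condition 1, and Steps 4–5 assume condition 3.

**Step 1: short gaps and large summands disappear.** For every $\theta$, we have $f(2x)\le2^{-\theta}f(x)$ for large $x$. So (14) holds for every $\theta$, and $S$ has all moments. Fix $c>1$. By (13), $nf(L/c)\to\infty$, so (15) gives

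$$\Pr\{X_n\le L/c\}\to0. \tag{20}$$

By dominated convergence, using (14) with $\theta=r+2$, the right side of (16) is $o(L^r)$. Together with (12), this gives $\sum_{j\le n}\sum_kk^rw_j(k)=O(L^r)$. Each inner sum is at most $\sum_kk^rf(k)<\infty$, and $\alpha_j\to0$. Hence $\sum_{j\le n}\alpha_j\sum_kk^rw_j(k)=o(L^r)$. Lemma 2(a) now yields

$$\sum_{j\le n}\mathbb E[W_j^r;W_j>cL]=o(L^r),\qquad\sum_{j\le n}\mathbb E[W_j^r]=O(L^r). \tag{21}$$

**Step 2: identification of the limit.** Define measures on $[0,\infty)$ by

$$\kappa_n(B)=\sum_{j\le n}\mathbb E[W_j/L;\ W_j/L\in B].$$

By (12) and (21), $\kappa_n[0,x]\le4x$, and $\kappa_n(c,\infty)\to0$ for every $c>1$. So every subsequence has a further subsequence along which $\kappa_n$ converges weakly to a finite measure $\kappa$ on $[0,1]$ and $L/\mu_n\to\beta\in[0,\infty]$. We work along it.

Put $t_j=\mathbb E[1-e^{-sW_j/L}]$. By Lemma 2(c), $\max_jt_j\to0$. Also $\sum_{j\le n}t_j=\int x^{-1}(1-e^{-sx})\,\kappa_n(dx)$ and $R_0/L\to0$. Therefore (6) gives $R_n/L\Rightarrow Z$, where

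$$\mathbb E[e^{-sZ}]=\exp\Big(-\int\frac{1-e^{-sx}}x\,\kappa(dx)\Big). \tag{22}$$

By (2) and (20), $\Pr\{R_n\le xL\}=(1+o(1))\,xL/\mu_n$ for $0<x<1$. Thus $\beta\le1$. Every point probability of $R_n$ is at most $1/\mu_n$, so $Z$ has a density $p\le\beta$. It follows that $\beta>0$ and that $p=\beta$ almost everywhere on $(0,1)$.

Differentiating (22) in $s$ and inverting the transform gives

$$x\,p(x)=\int_{[0,x]}p(x-y)\,\kappa(dy)\qquad\text{for almost every }x>0.$$

For $x<1$ this reads $\kappa[0,x]=x$, so $\kappa$ is Lebesgue measure on $[0,1)$. For almost every $x\in(1,2)$ it gives

$$x\beta\ge x\,p(x)\ge\beta(2-x)+\beta\,\kappa\{1\}.$$

Letting $x\downarrow1$ shows that $\kappa\{1\}=0$. By (18), $Z$ has the law of $D$, and so $\beta=e^{-\gamma}$. The limit is the same for all subsequences. This proves condition 2 and $\mu_n\sim e^\gamma L_n$.

**Step 3: gaps and moments.** Let $U$ be an independent uniform variable on $(0,1)$. By (2), $(R_n+U)/b$ has the nonincreasing density $(b/\mu_n)\Pr\{X_n>xb\}$. Weak convergence of laws with nonincreasing densities implies convergence of the densities at every continuity point $x>0$ of the limit density. So whenever $b_n\to\infty$ and $R_n/b_n\Rightarrow D$,

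$$\frac{b_n}{\mu_n}\Pr\{X_n>xb_n\}\to e^{-\gamma}\rho(x)\qquad(x>0). \tag{23}$$

Taking $b_n=L_n$ completes (19).

Expanding the power and using independence and (21), we have for every $r$

$$\mathbb E\Big[\Big(\sum_{j\le n}W_j\Big)^r\Big]\le\sum_\pi\prod_{B\in\pi}\sum_{j\le n}\mathbb E\big[W_j^{|B|}\big]=O(L^r),$$

where $\pi$ runs over the partitions of $\{1,\dots,r\}$. Hence all moments of $\sum_{j\le n}W_j/L$ converge to those of $D$. If $\mathbb E[Y^{r+1}]<\infty$, then $\mathbb E[R_0^r]<\infty$, and Minkowski's inequality gives the moment statement.

**Step 4: the converse, comparison of intervals.** Assume condition 3. Since $\Delta_n$ is a positive integer and $D$ has a density, $b_n\to\infty$. The variables $R_n$ increase stochastically. Replacing $b_n$ by the ratio of the smallest median of $R_n$ to the median of $D$, we may assume that $(b_n)$ is nondecreasing. Tightness of $(W_j)$ gives $R_{n+1}/b_n\Rightarrow D$, so $b_{n+1}/b_n\to1$.

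We claim that for every $c>1$ and all large $j$,

$$g_{j+1}(c^{-2}b_j,\,c^2b_j]\le C\,g_{j+1}(c^2b_j,\,c^3b_j]. \tag{24}$$

For preemptive nodes this follows from (23), because $\rho(c^2)>\rho(c^3)$.

For non-preemptive nodes, let $u_k$ be the renewal sequence of $X_j$. By (2) and (18),

$$\frac{\mu_j}{b_j}\sum_{k\ge0}u_ke^{-sk/b_j}=\frac1{b_j(1-e^{-s/b_j})\,\mathbb E[e^{-sR_j/b_j}]}\longrightarrow e^{\gamma}\exp\Big(\int_1^\infty\frac{e^{-sx}}x\,dx\Big).$$

Expanding the exponential shows that the limit is the Laplace transform of a locally finite measure. This measure has an atom at 0, is absolutely continuous elsewhere, and has density at least $e^\gamma/x$ on $[1,\infty)$. By the continuity theorem for Laplace transforms of measures [14, XIII.1], both interval masses in (24), multiplied by $\mu_j/b_j$, have finite limits. The limit on the right is positive, which proves (24).

**Step 5: the converse, conclusion.** Fix $c>1$ and let the real number $b$ tend to infinity. Let $n$ and $n'$ be the first indices with $b_n\ge b$ and $b_{n'}\ge cb$, and put $J=\{n+1,\dots,n'\}$. Then $R_n/b\Rightarrow D$ and $R_{n'}/b\Rightarrow cD$. Dividing their Laplace transforms and using the tightness of $(W_j)$, we get

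$$\psi_b(s):=\sum_{j\in J}\mathbb E[1-e^{-sW_j/b}]\longrightarrow\int_1^c\frac{1-e^{-sx}}x\,dx\qquad(s\ge0).$$

The finite measure $(1-e^{-x})\sum_{j\in J}\Pr\{W_j/b\in dx\}$ has Laplace transform $\psi_b(s+1)-\psi_b(s)$. It therefore converges weakly to $(1-e^{-x})\,dx/x$ on $[1,c]$. In particular,

$$\sum_{j\in J}\Pr\{b/c<W_j\le c^2b\}\to\log c,\qquad\varepsilon_b:=\sum_{j\in J}\Pr\{W_j>c^2b\}\to0. \tag{25}$$

By Lemma 2, the outcomes with $N_j\ge2$ contribute to the first sum at most

$$\frac cb\cdot C\Big(\sup_{j>n}\alpha_j\Big)\cdot4Kc^2b\longrightarrow0.$$

For $j\in J$ we have $b\le b_{j-1}<cb$, so (24) gives $g_j(b/c,c^2b]\le Cg_j(c^2b,c^4b]$. Using both sides of the first inequality in Lemma 2(a), we obtain

$$\log c-o(1)\le f(b/c)\sum_{j\in J}g_j(b/c,c^2b]\le Cf(b/c)\sum_{j\in J}g_j(c^2b,c^4b]\le CK\,\frac{f(b/c)}{f(c^4b)}\,\varepsilon_b.$$

Since $\varepsilon_b\to0$, it follows that $f(c^4b)/f(b/c)\to0$. As $c^5$ is an arbitrary number greater than 1, condition 1 holds. ∎

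## V. Average AoI for Particular Sources and Service Times

**Corollary 1.** *Assume geometric service as in Theorem 1.*

*(a) For Bernoulli arrivals with probability $p\in(0,1]$,*

$$\overline\Delta_n=\mathbb E[M]+\frac1p\,\mathbb E\big[(1-p)^M\big].$$

*For $p=1$, the AoI has mean $\mathbb E[M]$ and variance $\mathbb E[M(M-1)]/2$.*

*(b) For periodic arrivals with period $d$,*

$$\overline\Delta_n=\frac{d+1}2+d\sum_{i\ge1}\Pr\{M>id\}.$$

*(c) Suppose that $\mathbb E[Y^2]<\infty$, that the support of $Y$ has greatest common divisor 1, and that all $q_j$ equal one value $q\in(0,1)$. Then $\overline\Delta_n-\mathbb E[M]\to0$ as $n\to\infty$.*

*Proof.* In (a), $a_k=1-(1-p)^k$. In (b), $a_k=d$ if $d$ divides $k$, and $a_k=0$ otherwise. Substituting into (11) gives the means. For $p=1$, (9) gives the variance $\sum_kk\Pr\{M>k\}$.

For (c), equations (2) and (8) give $zR_0'(z)/R_0(z)=\sum_k(1-a_k)z^k$. The condition on the support ensures that $R_0(z)$ has no zero in the closed unit disc. Wiener's lemma states that a power series with absolutely summable coefficients and no zero in that disc has a reciprocal with absolutely summable coefficients. The coefficients of $R_0'$ are summable because $\mathbb E[Y^2]<\infty$. Hence $\sum_k|1-a_k|<\infty$ and $\sum_k(1-a_k)=\mathbb E[R_0]$. Now (11) becomes

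$$\overline\Delta_n=\mathbb E[M]+\sum_{k\ge1}(1-a_k)\Pr\{M\le k\},$$

and the last sum tends to zero by dominated convergence. ∎

A fixed source is therefore forgotten by a long chain. A source that is tuned to the length of the chain does better.

**Corollary 2.** *Let all nodes be non-preemptive, with a common unbounded service time whose tail is rapidly varying. Then*

$$\inf_Y\overline\Delta_n\sim L_n/2,$$

*where the infimum is over all interarrival laws with finite mean. Periodic sources attain it asymptotically.*

*Proof.* Fix $c>1$. A delivered packet makes every node busy, so $X_n$ is at least the maximum of $n$ independent service times. By (3), for every source,

$$\overline\Delta_n\ge\frac L{2c}\Big(1-\big(1-f(L/c)\big)^n\Big)=(1-o(1))\frac L{2c}.$$

Conversely, take $Y\equiv d=\lceil cL\rceil$. Each $g_j$ is at most 1 and is supported on the multiples of $d$. By (13), (14) and dominated convergence,

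$$\sum_{j\le n}\mathbb E[W_j]\le n\sum_{i\ge1}id\,f(id)\le d\sum_{i\ge1}i\,\frac{f(icL)}{f(L)}=o(L).$$

Thus $\overline\Delta_n\le(d+1)/2+o(L)$. Letting $c\downarrow1$ completes the proof. ∎

For power tails the Dickman limit fails, but the scale $L_n$ remains correct.

**Corollary 3.** *In the setting of Theorem 2, let $f$ be regularly varying with index $-\eta<-2$, and let $\mathbb E[Y^2]<\infty$. Then $\overline\Delta_n=\Theta(L_n)$.*

*Proof.* By Potter's bounds [15, Theorem 1.5.6], (14) holds for every $\theta<\eta$. Take $\theta>2$. Lemma 2(a), (12), and (16) with $c=r=1$ give $\sum_{j\le n}\mathbb E[W_j]=O(L)$, which is the upper bound.

By (13)–(15), $\Pr\{X_n\le\epsilon(L-1)\}\le C\epsilon^\theta$ for fixed $\epsilon\in(0,1)$ and large $n$. Choose $\epsilon$ so that this is at most $1/2$, and apply (3). ∎

## VI. Conclusion

We studied the AoI after $n$ bufferless cut-through nodes fed by a general renewal source. With geometric service, its exact distribution depends on the nodes only through the law of the largest service time. With a common unbounded service law satisfying (1), the Dickman distribution is the scaling limit exactly when the service tail is rapidly varying. For regularly varying tails of index below $-2$ and sources with finite variance, we determined only the order of the average AoI. Whether a limit law exists for such tails is left open.

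## References

[1] J. Zhang, H. Xu, D. Cao, Y. Xu, M. Chen, and C. Lin, "On discrete age of information of status updating system with general packet arrival processes," arXiv:2601.09302, 2026.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," arXiv:1905.13743.

[4] G. Kesidis, T. Konstantopoulos, and M. Zazanis, "The distribution of age-of-information performance measures for message processing systems," arXiv:1904.05924.

[5] R. D. Yates, "Age of information in a network of preemptive servers," arXiv:1803.07993.

[6] C. Kam, J. P. Molnar, and S. Kompella, "Age of information for queues in tandem," in *Proc. IEEE MILCOM*, 2018.

[7] A. Sinha, S. Singhvi, P. D. Mankar, and H. S. Dhillon, "Peak age of information under tandem of queues," arXiv:2405.02705.

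[8] A. Arafa and S. Ulukus, "Age-minimal transmission in energy harvesting two-hop networks," arXiv:1704.08679.

[9] R. Pyke, "On renewal processes related to type I and type II counter models," *Ann. Math. Statist.*, vol. 29, 1958.

[10] J. W. Müller, "Is there a shortcut for treating dead times in series?" Rapport BIPM-90/6, 1990.

[11] A. Faggionato, F. Martinelli, C. Roberto, and C. Toninelli, "Universality in one-dimensional hierarchical coalescence processes," *Ann. Probab.*, vol. 40, no. 4, pp. 1377–1435, 2012.

[12] R. Arratia, A. D. Barbour, and S. Tavaré, *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society, 2003.

[13] C. Bhattacharjee and I. Molchanov, "Convergence to scale-invariant Poisson processes and applications in Dickman approximation," *Electron. J. Probab.*, vol. 25, no. 79, 2020.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

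[15] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
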